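# Round-Optimal Clustering with Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with a faulty oracle, $n$ items form $k$ hidden clusters, and each same-cluster query is answered correctly with probability $\frac12+\frac\delta2$. Xia and Huang gave a polynomial time algorithm with $O\big(\frac{n(k+\log n)}{\delta^2}+\frac{k^8\log^3 n}{\delta^4}\big)$ queries, whose first term is optimal. Their algorithm is sequential and can take logarithmically many rounds of interaction. We determine the trade-off between queries and rounds. For every $r\ge1$ and a wide range of parameters, the $r$-round query complexity of nearly balanced instances is $\Theta\big(\frac{n(k\lambda_r+\log n)}{\delta^2}\big)$, where $\lambda_r$ is an explicit iterated logarithm of depth about $\sqrt{2r}$. A polynomial time algorithm attains this bound, and a constant number of extra rounds handles arbitrary cluster sizes. In particular, for $k\ge\log n$ the optimal number of queries takes $(\frac12+o(1))(\log^*n)^2$ rounds. Our algorithm also lowers the additive term to $(k^{4+\epsilon}+k^4\log^2n)/\delta^4$ and recovers every cluster of size $\Omega\big(\frac{k+\log n}{\delta^2}\big)$.

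## 1 Introduction

Mazumdar and Saha (2017) introduced clustering with a faulty oracle as a model of crowdsourced entity resolution, where workers report, unreliably, whether two records describe the same entity. Such a system has two costs. Every question must be paid for, and every batch of questions must be waited for. The first cost is now well understood. This paper asks how many batches are needed to keep it optimal.

**Problem definition.** A set $V$ of $n$ vertices has a hidden partition $V_1,\dots,V_k$, where $2\le k\le n$. Each unordered pair $u\ne v$ has an answer $A_{uv}\in\{\pm1\}$, with mean $\delta$ if $u,v$ share a cluster and mean $-\delta$ otherwise. Answers to different pairs are independent, and repeating a query gives the same answer. The algorithm knows $k$ and $\delta\in(0,1)$. In a *round* it submits a set of pairs, chosen on the basis of earlier answers, and receives all their answers at once. A cluster is *recovered* if it is output exactly.

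### 1.1 Previous Results

Mazumdar and Saha (2017) proved that $\Omega(nk/\delta^2)$ queries are necessary, and gave an inefficient algorithm with $O(nk\log n/\delta^2)$ queries. They also gave the first polynomial time algorithm. Larsen et al. (2020) treated two clusters. The later polynomial time bounds for general $k$ that are closest to ours are listed below, with constants omitted.

| | Queries | Recovered cluster size |
|---|---|---|
| Peng and Zhang (2021) | $\frac{nk\log n}{\delta^2}+\frac{k^{10}\log^2n}{\delta^4}$ | $\frac{k^4\log n}{\delta^2}$ |
| Xia and Huang (2022) | $\frac{n(k+\log n)}{\delta^2}+\frac{k^{8}\log^3n}{\delta^4}$ | $\frac{k^4\log n}{\delta^2}$ |
| Zurek and Chen (2024) | $\frac{nk\log n}{\delta^2}+\frac{k^{5}\log^2n}{\delta^4}$ | $\frac{k^2\log n}{\delta^2}$ |
| Theorem 1.1, in $O((\log^*k)^2)$ rounds | $\frac{n(k+\log n)}{\delta^2}+\frac{k^{4+\epsilon}+k^4\log^2n}{\delta^4}$ | $\frac{k+\log n}{\delta^2}$ |

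Mukherjee et al. (2023) and Zurek and Chen (2024) also give guarantees that do not depend on $k$, for clusters of size $\tilde\Omega(\sqrt n/\delta)$. Those guarantees are incomparable with ours.

Xia and Huang (2022) obtained their first term by treating the classification of a vertex as best arm identification (BAI). They also proved an $\Omega(n\log n/\delta^2)$ lower bound. Their algorithm makes up to $\Theta(\log n)$ successive filtering passes, each of which runs a multi-round bandit algorithm. To our knowledge, the number of rounds needed for their query bound has not been determined.

### 1.2 Our Contribution

Logarithms are natural. Put $\log^{(0)}x=x$ and $\log^{(h+1)}x=\max\{1,\log(\log^{(h)}x)\}$. Let $\log^*x$ be the least $h\ge1$ with $\log^{(h)}x=1$. Let $h(r)$ be the largest integer $h$ with $h(h+1)/2\le r$, and define
$$
\lambda_r=\lambda_r(n,k)=\begin{cases}\log n,& r\le2,\\ \min\{\log^{(h(r))}n,\ \log^{(h(r-2))}k\},& r\ge3.\end{cases}
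$$

| $r$ | 1, 2 | 3, 4 | 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|---|
| $\lambda_r$ | $\log n$ | $\min\{\log^{(2)}n,\log^{(1)}k\}$ | $\log^{(2)}k$ | $\min\{\log^{(3)}n,\log^{(2)}k\}$ | $\log^{(3)}k$ |

**Theorem 1.1.** *Fix $\epsilon\in(0,1]$. For every $r\ge1$ there is a polynomial time algorithm with at most $r+2\lceil2/\epsilon\rceil+2$ rounds that, with probability $1-o_n(1)$, outputs only true clusters, recovers all clusters of size $\Omega\big(\frac{k+\log n}{\delta^2}\big)$, and makes*
$$
O\left(\frac{n(k\lambda_r+\log n)}{\delta^2}+\frac{k^{4+\epsilon}+k^4\log^2n}{\delta^4}\right)
$$
*queries.*

Taking $r=\binom{\log^*k+1}{2}+2$ gives $\lambda_r=1$ and the last row of the first table. The theorem of Xia and Huang guarantees a cluster only when $n=\Omega(k^4\log n/\delta^2)$. Throughout that range, our additive term is absorbed by the first term.

For nearly balanced instances no extra rounds are needed (Theorem 3.1). The next theorem shows that the trade-off is then optimal for every $r$, even with unlimited computation.

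**Theorem 1.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all sufficiently large $n$. Let $\delta\le\frac12$, $k/\delta^2\le n^{1-\gamma}$ and $r\ge1$. Suppose an $r$-round randomized algorithm recovers all clusters with probability at least $\frac34$ whenever every cluster has at least $\frac n{2k}$ vertices. Then on some such instance its expected number of queries is at least*
$$
c_\gamma\,\frac{n(k\lambda_r+\log n)}{\delta^2}.
$$

**Corollary 1.3.** *Let $\delta\le\frac12$, $k\ge\log n$ and $k^4/\delta^2\le n^{1-\gamma}$. The least number of rounds in which $O(nk/\delta^2)$ queries suffice for the task of Theorem 1.1 is $\frac12(\log^*n)^2\pm O(\log^*n)$.*

*Proof.* Here $\log^*k=\log^*n-O(1)$, so Theorem 1.1 gives the upper bound. By Theorem 1.2, such an algorithm has $\log^{(h(r))}k\le\lambda_r=O(1)$. Hence $h(r)\ge\log^*k-O(1)$. ∎

The square has the following origin. One bandit problem with constant error can be solved with $O(k/\delta^2)$ pulls in about $\log^*k$ rounds. Here every vertex must be classified correctly, so the algorithm must also rescue the vertices whose true cluster looked wrong at first. It can recognize these vertices only after the false candidates have been exhausted. It then restarts them with an exponentially larger budget, which saves only one round. The total is $h+(h-1)+\dots+1$ rounds. Theorem 1.2 shows that these attempts cannot be overlapped.

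### 1.3 Other Related Work

Elimination with tower-growing sample sizes, and lower bounds of order $\log^*$ on the number of rounds, appear in Goyal and Saks (2010), Agarwal et al. (2017) and Cohen-Addad et al. (2020). One sweep of our algorithm is this known procedure. The new points are the schedule of restarts and the proof of its optimality. Jin et al. (2023) study batched BAI in terms of the expected number of batches, whereas we bound the number of rounds in every execution.

For a noiseless oracle, Black et al. (2025) give deterministic round–query trade-offs, and Chakrabarty et al. (2026) show that three randomized rounds suffice for $O(nk\log n)$ queries. Our sample size in Section 4 is a noisy analogue of the one in the latter paper. Del Pia et al. (2022) study semi-random noise, which we do not consider.

## 2 Preliminaries and Tools

We assume throughout that $n$ is sufficiently large. Standard inequalities are collected in Appendix A.

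**Definition 2.1.** An instance is *$b$-balanced* if every cluster has at least $bn/k$ vertices. A *sub-cluster* is a subset of one cluster.

**Recovering sub-clusters.** Put $s_0=\lceil10^8(k+\log n)/\delta^2\rceil$.

**Lemma 2.2.** *There is a deterministic polynomial time algorithm $\mathsf{SubCluster}$ that takes the answers to all pairs in a fixed set $T\subseteq V$ and satisfies the following with probability at least $1-2^{-k}n^{-9}$. Every output set has the form $T\cap V_i$ and has at least $s_0/2$ vertices. Every set $T\cap V_i$ with at least $s_0$ vertices is output.*

The proof is in Appendix B. It combines the projection method of McSherry (2001) and Vu (2018), the standard majority refinement, and the peeling strategy of Ailon et al. (2013) and Mukherjee et al. (2023).

**Tests.** For $z\ge1$ let $q(z)=\lceil8z/\delta^2\rceil$. Let $X$ be an ordered sub-cluster and let $v\notin X$. The *$z$-test* queries $v$ against the first $q(z)$ vertices of $X$, and passes if the answers have positive sum. It is *correct* if it passes exactly when $v$ lies in the cluster of $X$. By Hoeffding's inequality,
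$$
\Pr[\text{the $z$-test is incorrect}]\le e^{-4z}.\tag{1}
$$
Tests against the same $X$ share queries. We will never need them to be independent.

## 3 Algorithm for Nearly Balanced Instances

**Theorem 3.1.** *Let $b\in(0,1]$ be a constant, let $V$ be $b$-balanced, and let $n\ge2ks_0/b$. For every $r\ge1$ there is a polynomial time algorithm with at most $r$ rounds that, with probability $1-o_n(1)$, recovers all clusters and makes $O\big(\frac{n(k\lambda_r+\log n)}{\delta^2}+\frac{k^2(k+\log n)^2}{\delta^4}\big)$ queries.*

As in Peng and Zhang (2021), we cluster a sample and then classify the remaining vertices. As in Xia and Huang (2022), we regard the sub-clusters as arms, verify candidates, and retry after a failure.

### 3.1 True Cluster Identification in $r$ Rounds

Fix ordered sub-clusters $X_1,\dots,X_t$ of distinct clusters, each with at least $q(\log n)$ vertices. Fix a vertex $v$ outside them. We say that index $i$ passes a test if $v$ passes it against $X_i$. No pair is queried twice.

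> **Algorithm 1: $\mathsf{Sweep}(v,M,h)$**
> 1. Replace $h$ by $\min\{h,\log^*M\}$. Set $z_s=\log^{(h+1-s)}M$ for $1\le s\le h+1$.
> 2. For $a=1,\dots,h$, perform *sweep $a$*:
>    - Set $I=\{1,\dots,t\}$.
>    - For $s=a,\dots,h$, use one round to remove from $I$ the indices that fail the $z_s$-test.
>    - If $I\ne\emptyset$, return its smallest element.
> 3. Return $\bot$.

> **Algorithm 2: $\mathsf{TrueClusterId}(v,r)$**
> 1. If $\lambda_r=\log^{(h(r))}n$, return $\mathsf{Sweep}(v,n,h(r))$.
> 2. Otherwise let $i=\mathsf{Sweep}(v,k,h(r-2))$.
> 3. In one round: if $i\neq\bot$ and $i$ passes the $(\log n)$-test, return $i$.
> 4. In one round: run the $(\log n)$-test on all indices. Return one that passes, or $\bot$ if none does.

In both branches $z_1=\lambda_r$.

**Lemma 3.2.** *$\mathsf{TrueClusterId}(v,r)$ has the following properties.*

*(a) It uses at most $r$ rounds and at most $k\,q(\log n)$ queries.*

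*(b) If all $(\log n)$-tests of $v$ are correct, it returns the index $i^*$ for which $X_{i^*}$ lies in the cluster of $v$, or $\bot$ if there is no such index.*

*(c) If $i^*$ exists, the expected number of queries is $O(\mu)$, where $\mu=(k\lambda_r+\log n)/\delta^2$.*

*Proof.* $\mathsf{Sweep}$ uses at most $h(h+1)/2$ rounds, and every query joins $v$ to one of the first $q(\log n)$ vertices of some $X_i$. This proves (a).

An index is returned only after passing the $(\log n)$-test, and $\bot$ is returned only after all indices have failed it. This proves (b).

For (c), first consider $\mathsf{Sweep}$. Since $h\le\log^*M$, we have $z_2\le e^{z_1}$, and $z_{s+1}=e^{z_s}\ge2z_s$ for $2\le s\le h$. By (1), a $z_s$-test is incorrect with probability at most $z_{s+1}^{-4}$.

Fix $i\ne i^*$ and $2\le s\le h$. The $z_s$-test is run on $i$ only in one of two cases:

- Index $i$ passes the $z_{s-1}$-test. This has probability at most $z_s^{-4}$.
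- Sweep $s$ is started. Then $i^*$ was removed in sweep $s-1$, so it failed one of the tests $z_{s-1},\dots,z_h$. This has probability at most $\sum_{j=s}^{h+1}z_j^{-4}\le2z_s^{-4}$.

Index $i^*$ costs at most $q(z_h)$ queries altogether. The expected number of queries is therefore at most
$$
k\,q(z_1)+k\sum_{s=2}^h3z_s^{-4}q(z_s)+q(z_h)=O\Big(\frac{kz_1+z_h}{\delta^2}\Big)=O(\mu).
$$

Line 3 of Algorithm 2 costs at most $q(\log n)$. Line 4 is reached only if some $z_h$-test is incorrect or $i^*$ fails the $(\log n)$-test. In this branch $z_{h+1}=k$, so this has probability at most $k^{-3}+n^{-4}$. Hence line 4 has expected cost at most $2q(\log n)$. ∎

### 3.2 Query Complexity over All Vertices

We run Algorithm 2 on many vertices in parallel. Suppose the sub-clusters lie in a set $T$, and condition on $T$, its order and the answers inside it. Different vertices outside $T$ use disjoint sets of pairs, so their costs are independent. Each cost is at most $k\,q(\log n)\le9\mu\log n$. By Hoeffding's inequality, the total cost of the vertices for which $i^*$ exists is $O(n\mu)$, except with probability
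$$
\exp\big(-2n/(81\log^2n)\big).\tag{2}
$$

### 3.3 The Complete Algorithm

It remains to avoid spending a separate round on the sample. We do so by asking the queries for the first tests before the sub-clusters are known.

> **Algorithm 3: $\mathsf{BalancedClustering}(V,r)$**
> 1. Choose a uniformly random ordered set $T$ of $m=\lceil2ks_0/b\rceil$ vertices. Set $\nu=8\lambda_r/(\delta^2s_0)$.
> 2. In round 1, query all pairs inside $T$. Also query each pair in $(V\setminus T)\times T$ independently with probability $\nu$.
> 3. Let $X_1,\dots,X_t$ be the output of $\mathsf{SubCluster}(T)$.
> 4. Run $\mathsf{TrueClusterId}(v,r)$ for all $v\notin T$ in parallel, replacing its first round as follows. Index $i$ passes the $z_1$-test if the round-1 answers between $v$ and $X_i$ have positive sum.
> 5. Add every vertex to the set whose index it returned, and output the sets.

*Proof of Theorem 3.1.* The algorithm has at most $r$ rounds. Each $|T\cap V_i|$ has mean at least $2s_0$, so all these sizes are at least $s_0$ except with probability $ke^{-s_0/4}$. By Lemma 2.2, with probability $1-o_n(1)$ the sets $X_i$ are exactly the $k$ sets $T\cap V_i$. Condition on $T$ and the answers inside it, and assume that this holds.

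The modified test still satisfies (1). Indeed, let $v$ lie in the cluster of $X_i$ and let $e^{2y}=\frac{1+\delta}{1-\delta}$. Then $\mathbb E e^{-yA_{uv}}=\sqrt{1-\delta^2}\le1-\delta^2/2$ for $u\in X_i$. So the sampled sum is nonpositive with probability at most
$$
(1-\nu\delta^2/2)^{s_0}\le e^{-4\lambda_r}.
$$
The other case is symmetric.

The proof of Lemma 3.2 used only (1) and union bounds. That lemma and Section 3.2 therefore apply to the queries made after round 1, which number $O(n\mu)$ with high probability. All $(\log n)$-tests are correct except with probability $nk\cdot n^{-4}$, and then the output is the true partition.

Round 1 makes at most $m^2$ queries inside $T$. By the Chernoff bound, it makes at most $2nm\nu=O(nk\lambda_r/\delta^2)$ others with high probability. ∎

## 4 Algorithm for General Instances

In general, a sample represents only the larger clusters. We remove those clusters and repeat on the rest. A vertex whose cluster is unrepresented may cost $k\,q(\log n)$ queries, so the sample must be large enough to make such vertices rare.

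### 4.1 The Final Algorithm

Let $p=\lceil2/\epsilon\rceil$ and
$$
m=\left\lceil\max\left\{2\sqrt{ns_0},\ \ 2k^{1+1/p}s_0,\ \ \frac{k^2\log n}{\delta^2}\right\}\right\rceil .
$$
Fix one uniformly random order of $V$, to be used for all samples and tests. For $U\subseteq V$, let $T(U)$ consist of the first $\min\{m,|U|\}$ vertices of $U$.

> **Algorithm 4: $\mathsf{GeneralClustering}(V,r)$**
>
> Set $U_1=V$. For phases $j=1,\dots,p+2$:
> 1. In one round, query all pairs in $T=T(U_j)$. Let $X_1,\dots,X_t$ be the output of $\mathsf{SubCluster}(T)$.
> 2. If $T=U_j$ or $j=p+2$, output $X_1,\dots,X_t$ and stop.
> 3. Classify all $v\in U_j\setminus T$ in parallel. In phase 1 use $\mathsf{TrueClusterId}(v,r)$. In later phases use the single round in line 4 of Algorithm 2.
> 4. Add each classified vertex to its set $X_i$, and output the enlarged sets. Let $U_{j+1}$ consist of the remaining vertices of $U_j$.

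### 4.2 Correctness

The sets $U_j$ depend on earlier answers, and later phases reuse those answers. We handle this dependence through three events that do not refer to the execution.

- **(E1)** For every union $U$ of clusters, $\mathsf{SubCluster}(T(U))$ satisfies the conclusion of Lemma 2.2.
- **(E2)** For every union $U$ of clusters with $|U|>m$, and every $V_i\subseteq U$ with $|V_i|\ge2s_0|U|/m$, we have $|T(U)\cap V_i|\ge s_0$.
- **(E3)** For every cluster with at least $q(\log n)$ vertices, the $(\log n)$-test against its first $q(\log n)$ vertices is correct for every other vertex of $V$.

There are at most $2^k$ unions of clusters. So the three events fail with probability at most $n^{-9}$, $k2^ke^{-s_0/4}$ and $n^{-2}$ respectively.

**Lemma 4.1.** *Under (E1)–(E3), every output is a true cluster, and every cluster with at least $s_0$ vertices is output. Moreover, $|U_{j+1}|\le|U_j|/\rho$, where $\rho=m/(2ks_0)$.*

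*Proof.* Suppose $U_j$ is a union of clusters, as $U_1$ is. By (E1), each $X_i$ is the intersection of a cluster with $T(U_j)$. It is thus an initial segment of that cluster, of length at least $s_0/2\ge q(\log n)$. Hence the $(\log n)$-tests in phase $j$ are among those in (E3).

By Lemma 3.2(b), each enlarged set is a whole cluster, so $U_{j+1}$ is again a union of clusters. By (E1) and (E2), every cluster in $U_{j+1}$ has fewer than $2s_0|U_j|/m$ vertices. This gives $|U_{j+1}|\le|U_j|/\rho$.

The choice of $m$ gives $\rho\ge k^{1/p}$ and $\rho m\ge n/k$. If phase $p+2$ is reached, then
$$
|U_{p+2}|\le \frac n{\rho^{p+1}}\le\frac n{k\rho}\le m.
$$
The last phase therefore always has $T=U_j$. By (E1), it outputs only true clusters, including every remaining cluster of size at least $s_0$. ∎

### 4.3 Proof of Theorem 1.1

Lemma 4.1 gives correctness. The number of rounds is at most $(1+r)+2p+1$, and the running time is polynomial. The queries are of three kinds.

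*Pairs inside the samples.* Since $2/p\le\epsilon$, these number at most
$$
(p+2)m^2=O\Big(ns_0+\frac{k^{4+\epsilon}+k^4\log^2n}{\delta^4}\Big).
$$

*Tests of vertices whose clusters are output in phase 1.* Condition only on the order and the answers inside $T(V)$. By (2), these tests cost $O(n\mu)$ with high probability.

*Tests of vertices in $U_2$.* Each such vertex costs at most $k\,q(\log n)$ queries per phase. By Lemma 4.1 and the third term in the definition of $m$,
$$
|U_2|\le\frac{2ks_0n}m\le\frac{2ns_0\delta^2}{k\log n}.
$$
These tests therefore cost $O(ns_0)$.

Finally $s_0=O(\mu)$, which gives the stated bound. ∎

## 5 Lower Bound

Like Xia and Huang (2022), we plant bandit instances at vertices. Their reduction plants one instance and lets the bandit algorithm give up with constant probability. That would not detect restarts, since an algorithm that may give up can stop after its first sweep. We instead plant polynomially many instances, all of which must be solved.

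**Best arm identification in $r$ rounds.** There are $k$ arms with independent $\pm1$ rewards. One arm, chosen uniformly at random, has mean $\delta$, and the others have mean $-\delta$. An $r$-round strategy requests $r$ successive finite batches of pulls and then names an arm. Error probabilities and expectations include the choice of the best arm.

**Lemma 5.1.** *There is an absolute constant $c_1>0$ such that, for $k\ge2$, $\delta\le\frac12$, $r\ge1$ and $0<\alpha\le\frac1{100}$, every deterministic $r$-round strategy with error at most $\alpha$ makes at least*
$$
R=c_1\,\frac{k\lambda_r(1/\alpha,k)+\log(1/\alpha)}{\delta^2}
$$
*pulls in expectation.*

The proof is in Appendix C.

**Many instances at once.** The next lemma is a direct product statement that preserves the number of rounds. Tracking a potential of the independent posteriors is in the spirit of Drucker (2012). See Blais and Brody (2019) and Ben-David and Blais (2025) for related theorems without a restriction on rounds.

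**Lemma 5.2.** *With $\alpha$ and $R$ as in Lemma 5.1, consider $N$ independent instances. A randomized $r$-round strategy that never makes more than $NR/4$ pulls in total solves all of them with probability at most $32/(N\alpha^2)+e^{-N\alpha/2}$.*

*Proof.* Fix the random bits of the strategy, and let $w=R/\alpha$. For a distribution $\pi$ of the best arm in one instance, define
$$
\Phi_r(\pi)=w\big(1-\max_i\pi_i\big),\qquad \Phi_{j-1}(\pi)=\min_{\mathcal B}\big\{|\mathcal B|+\mathbb E\,\Phi_j(\pi')\big\}.
$$
Here $\mathcal B$ ranges over batches of pulls, and $\pi'$ is the posterior after $\mathcal B$. The empty batch shows that $0\le\Phi_j\le w$. So only finitely many batches matter, and the minimum is attained.

The value $\Phi_0(\text{uniform})$ equals the expected number of pulls plus $w$ times the error for some deterministic $r$-round strategy. If that error exceeds $\alpha$, the value exceeds $R$. Otherwise Lemma 5.1 applies. In either case $\Phi_0(\text{uniform})\ge R$.

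Let $\mathcal F_j$ be the history after $j$ rounds. The likelihood factorizes over instances. Given $\mathcal F_j$, the best arms are therefore independent, with posteriors $\pi_{v,j}$ for $v=1,\dots,N$. Let $c_{v,j}$ be the number of pulls on instance $v$ in round $j$, and put
$$
Y_{v,j}=\Phi_j(\pi_{v,j}),\qquad \bar Y_{v,j}=\mathbb E[Y_{v,j}\mid\mathcal F_{j-1}],\qquad D=\sum_{v,j}(Y_{v,j}-\bar Y_{v,j}).
$$
By the definition of $\Phi$, we have $\bar Y_{v,j}\ge Y_{v,j-1}-c_{v,j}$. Summing over $v$ and $j$ gives
$$
\sum_vY_{v,r}\ge\tfrac34NR+D.
$$
The same inequality gives $Y_{v,j-1}^2-\bar Y_{v,j}^2\le2wc_{v,j}$.

The terms of $D$ are orthogonal. For different $j$ they are martingale differences, and for the same $j$ they are conditionally independent. Hence
$$
\mathbb ED^2=\sum_{v,j}\mathbb E\big[Y_{v,j}^2-\bar Y_{v,j}^2\big]\le\sum_{v,j}\mathbb E\big[Y_{v,j}^2-Y_{v,j-1}^2+2wc_{v,j}\big]\le Nw^2+\frac{wNR}2\le2Nw^2.
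$$
By Chebyshev's inequality, $D\ge-NR/4$ except with probability $32/(N\alpha^2)$. When this holds, $\sum_v(1-\max_i\pi_{v,r}(i))\ge N\alpha/2$. The conditional probability of solving all instances is then at most $\prod_v\max_i\pi_{v,r}(i)\le e^{-N\alpha/2}$. ∎

**Reduction to clustering with noisy queries.**

*Proof of Theorem 1.2.* Set $N=\lfloor n^{\gamma/3}\rfloor$ and $\alpha=n^{-\gamma/9}$, so that the bound in Lemma 5.2 is $o_n(1)$.

If $x\ge1$, $0<\beta\le1$ and $y\ge\beta x$, then $\log x\le\log y+\log(1/\beta)$, and so $\max\{1,\log y\}\ge\beta\max\{1,\log x\}$. Applying this repeatedly with $\beta=\gamma/9$ gives
$$
R\ge\frac{c_1\gamma}9\cdot\frac{k\lambda_r(n,k)+\log n}{\delta^2}.
$$
It therefore suffices to rule out an algorithm $\mathcal A$ that makes at most $Q=nR/800$ expected queries on every $\frac12$-balanced instance. Stop such an algorithm before it exceeds $10Q$ queries. On balanced instances it still succeeds with probability at least $0.65$.

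Give the vertices independent uniform labels in $[k]$. Since $n/k\ge n^\gamma$, the instance is $\frac12$-balanced with probability $1-o_n(1)$. Independently, choose a uniformly random set $H$ of $N$ vertices. The run of $\mathcal A$ is independent of $H$, which has two consequences.

- The expected number of queried pairs inside $H$ is at most $10QN^2/n^2$. This is $o_n(1)$, because $Q=O(n^{2-\gamma}\log n)$.
- The expected number of queried pairs meeting $H$ is at most $20QN/n=NR/40$. With probability at least $0.9$, there are at most $NR/4$ of them.

We now simulate this experiment using $N$ bandit instances, one for each $v\in H$. The label of $v\in H$ is the unknown best arm of its instance. The simulator draws all other labels itself, and answers pairs outside $H$ with its own random bits. It answers a new pair $(v,u)$, with $v\in H$ and $u\notin H$, by pulling in instance $v$ the arm given by the label of $u$. Repeated pairs receive their earlier answers.

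The simulator gives up before any round that contains a pair inside $H$ or would take the number of pulls above $NR/4$. At the end, it assigns to each $v\in H$ the label of a vertex outside $H$ in the same output cluster. Such a vertex exists if the instance is balanced and the output is correct, since $n/(2k)>N$.

Until the simulator gives up, the answers have exactly the distribution of the faulty oracle, and each round of $\mathcal A$ becomes one round of pulls. So the simulator solves all $N$ instances with probability at least $0.55-o_n(1)$. This contradicts Lemma 5.2. ∎

## 6 Conclusion

We have determined, up to constant factors, the $r$-round query complexity of nearly balanced clustering with a faulty oracle, for every $r$. The bounds match when $\delta\le\frac12$, $k/\delta^2\le n^{1-\gamma}$ and the additive term of Theorem 3.1 is dominated. For arbitrary cluster sizes, the same trade-off holds up to a constant number of rounds when the additive term of Theorem 1.1 is dominated. We have not determined the best value of that constant, or whether the additive terms are necessary for polynomial time algorithms.

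## Appendix A. Preliminaries

We use the following standard facts; see Vershynin (2018) and Lattimore and Szepesvári (2020).

- **Hoeffding.** If independent variables lie in intervals of lengths $l_i$, their sum exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum l_i^2)$. The same bound holds for the lower tail.
- **Chernoff.** A binomial or hypergeometric variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$. If its mean is at most $M$, it exceeds $2M$ with probability at most $e^{-M/3}$.
- **Kolmogorov–Doob.** A martingale $(D_s)_{s\le d}$ satisfies $\Pr[\max_s|D_s|\ge y]\le\mathbb ED_d^2/y^2$.
- **Nets.** The unit sphere in dimension $d$ has a $\frac14$-net of size at most $9^d$ and a $\frac12$-net of size at most $5^d$. The norm of a symmetric matrix $W$ is at most twice the maximum of $|x^\top Wx|$ over the first net. The norm of a vector $y$ is at most twice the maximum of $|x^\top y|$ over the second.
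- **Divergence.** For every event $E$, we have $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ (Pinsker) and $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle–Huber). For a bandit transcript, the divergence is the sum over arms of the expected number of pulls under $P$ times the divergence of one pull.

## Appendix B. Deferred Proof from Section 2

*Proof of Lemma 2.2.* Let $\ell=k+\log n$ and $\eta=100\ell/\delta^2$, so that $s_0\ge10^6\eta$. Call the nonempty sets $T\cap V_i$ *blocks*.

Define a matrix on $T$ by $\hat Y_{uv}=\frac12+\frac{A_{uv}}{2\delta}$ for $u\ne v$, and $\hat Y_{uu}=1$. Its mean $Y$ is the $0/1$ same-block matrix. The entries of $W=\hat Y-Y$ above the diagonal are independent and centered, and each lies in an interval of length $1/\delta$.

For $v\in U\subseteq T$ write $U'=U\setminus\{v\}$. Let $\Pi$ project onto the eigenvectors for the $k$ largest eigenvalues of $\hat Y[U']$, with $\Pi=I$ if $|U'|\le k$. Put $f_v=\Pi\,\hat Y[U',v]$.

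> **Algorithm 5: $\mathsf{SubCluster}(T)$**
>
> Set $U=T$. While $U\ne\emptyset$:
> 1. Choose $v\in U$ maximizing $\|f_v\|$. If $\|f_v\|<0.9\sqrt{s_0}$, stop.
> 2. Set $S=\{v\}\cup\{u\in U':f_v(u)\ge\frac12\}$.
> 3. Repeat $\lceil\log_2n\rceil$ times: replace $S$ by $\{u\in U:\sum_{w\in S}(\hat Y_{uw}-\frac12)\ge0\}$.
> 4. If $S$ is empty, stop. Otherwise output $S$ and remove it from $U$.

**Concentration.** Consider the following bounds, for all unions $U$ of blocks, all $v\in U$, all blocks $C$ and all $u\in T$:
$$
\|W[U]\|^2\le\frac{100(|U|+\ell)}{\delta^2},\qquad \|\Pi\,W[U',v]\|^2\le\eta,\qquad (W\mathbf 1_C)_u^2\le\eta|C|.\tag{3}
$$
By Hoeffding's inequality and the nets of Appendix A, one such bound fails with probability at most
$$
2\cdot9^{|U|}e^{-25(|U|+\ell)},\qquad 2\cdot5^ke^{-50\ell},\qquad 2e^{-200\ell}
$$
respectively. For the second bound we use that $\Pi$ has rank at most $k$ and is independent of the column $W[U',v]$.

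Each of these probabilities is at most $e^{-10\ell}$, and there are at most $3\cdot2^kn$ bounds. So all of them hold with probability at least $1-2^{-k}n^{-9}$. Assume that they do.

Let $U$ be a union of blocks whose largest block has size $s$. We show that an iteration either outputs a block of size at least $0.8s_0$ or stops, and that it does not stop if $s\ge s_0$. The lemma then follows by induction. Since $|U|\le ks$, the first bound in (3) gives $\|W[U]\|^2\le2\eta s$.

**Projection.** Let $v$ lie in a block $C\subseteq U$, and let $C'=C\setminus\{v\}$. Then $f_v=\Pi\mathbf 1_{C'}+\Pi W[U',v]$, so
$$
\|f_v\|\le\sqrt{|C|}+\sqrt\eta.\tag{4}
$$
The matrix $Y[U']$ is positive semidefinite with rank at most $k$. By Weyl's inequality, $\|(I-\Pi)\hat Y[U']\|\le\|W[U]\|$, and hence $\|(I-\Pi)Y[U']\|\le2\|W[U]\|$.

Also $Y[U']\mathbf 1_{C'}=|C'|\mathbf 1_{C'}$. If $|C'|\ge s/2$, it follows that $\|(I-\Pi)\mathbf 1_{C'}\|\le2\sqrt{2\eta s/|C'|}\le4\sqrt\eta$. Therefore
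$$
\|f_v-\mathbf 1_{C'}\|\le5\sqrt\eta.\tag{5}
$$

If $s\ge0.8s_0$, then (5) shows that a vertex of the largest block has $\|f_v\|\ge0.99\sqrt s$. In particular, line 1 does not stop when $s\ge s_0$.

Suppose now that line 1 does not stop, and let $C$ be the block of the chosen vertex. By (4), $|C|\ge0.8s_0$. So $s\ge0.8s_0$, and maximality of $\|f_v\|$ together with (4) gives $|C|\ge0.96s$. Thus (5) applies, and after line 2 we have $|S\triangle C|\le100\eta\le|C|/10$.

**Refinement.** Suppose $d=|S\triangle C|\le|C|/10$. The sum in line 3 is the total of four terms:

- $|C|/2$ if $u\in C$, and $-|C|/2$ otherwise;
- a term of absolute value at most $d/2$;
- $(W\mathbf 1_C)_u$, which has absolute value at most $|C|/10$ by (3);
- $(W(\mathbf 1_S-\mathbf 1_C))_u$.

So $u$ is misclassified only if the last term has absolute value at least $|C|/4$. The number of such $u\in U$ is at most
$$
\frac{16\|W[U]\|^2d}{|C|^2}\le\frac{32\eta s}{|C|^2}\,d\le\frac d2.
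$$
The error halves at every step, and line 3 ends with $S=C$. ∎

## Appendix C. Deferred Proofs from Section 5

This appendix proves Lemma 5.1. We use the change-of-measure method familiar from Mannor and Tsitsiklis (2004), relative to a reference model in which no arm is good.

### C.1 Notation

Let $P_i$ be the law of the transcript when arm $i$ is best, and let $P=\frac1k\sum_{i=1}^kP_i$. Let $P_0$ be the law when every arm has mean $-\delta$. Let $\mathcal F_j$ be the history after round $j$. We append empty rounds whenever convenient.

Charge $6\delta^2$ for each pull. Let $t_{i,j}$ be the total charge to arm $i$ through round $j$, and let $\bar t_j=\frac1k\sum_it_{i,j}$. Both are $\mathcal F_{j-1}$-measurable. Put $B=\mathbb E_P\bar t_r$, so that the expected number of pulls is $kB/(6\delta^2)$.

Let $L_{i,j}=dP_i/dP_0$ on $\mathcal F_j$, and let $\Lambda_j=\frac1k\sum_iL_{i,j}$. A reward $y$ from arm $i$ multiplies $L_i$ by $\xi=\frac{1+\delta y}{1-\delta y}$. For $\delta\le\frac12$,
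$$
\mathbb E_0\xi=1,\qquad \mathbb E_0\xi^2=\mathbb E_0\xi^{-1}=1+\frac{4\delta^2}{1-\delta^2}\le e^{6\delta^2}.
$$
Under $P_0$, therefore, $L_{i,j}$ is a martingale, while $L_{i,j}^2e^{-t_{i,j}}$ and $L_{i,j}^{-1}e^{-t_{i,j}}$ are supermartingales starting at $1$. By Jensen's inequality, the divergence between the two reward distributions is at most $6\delta^2$ in either direction.

Since $\Lambda_j=dP/dP_0$ on $\mathcal F_j$, the variable
$$
Z=\sum_{j=1}^r\Lambda_{j-1}(\bar t_j-\bar t_{j-1})\quad\text{satisfies}\quad\mathbb E_0Z=B.\tag{6}
$$
Thus, under $P_0$, the strategy can afford to spend heavily only after $\Lambda$ has become small.

Define $S_j(y)=\{i:L_{i,j}\ge e^{-5y}\}$. If the strategy outputs $\hat\imath$, its error is $\mathbb E_0\big[\frac1k\sum_{i\ne\hat\imath}L_{i,r}\big]$. For $k\ge4$ this gives
$$
\text{error}\ \ge\ \tfrac14e^{-5y}\,P_0\big(|S_r(y)|\ge k/2\big).\tag{7}
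$$

### C.2 Two Lemmas on Likelihood Ratios

The first lemma says that most arms remain plausible when the average charge is small.

**Lemma C.1.** *For every $j$ and $y>0$, we have $P_0\big(\bar t_j\le y,\ |S_j(y)|<k/2\big)\le4e^{-y}$.*

*Proof.* On this event, at most $k/4$ arms have $t_{i,j}>4y$. So at least $k/4$ arms have both $t_{i,j}\le4y$ and $L_{i,j}<e^{-5y}$. Hence $\sum_iL_{i,j}^{-1}e^{-t_{i,j}}\ge ke^y/4$. This sum has expectation at most $k$, and Markov's inequality applies. ∎

Fix $x_1\ge10^{12}$ and set $x_{a+1}=e^{x_a}$. Define $u_0=0$, $u_1=10^{-6}x_1$, and $u_a=\sqrt{x_a}$ for $a\ge2$. The sequence $u_a$ is increasing, and for all $a\ge1$,
$$
u_a\le10^{-6}x_a,\qquad u_{a-1}+u_1e^{5u_{a-1}}\le u_a.\tag{8}
$$
The second inequality is an equality for $a=1$. For $a\ge2$, its left side is at most $2x_{a-1}\exp(5\cdot10^{-6}x_{a-1})\le\exp(x_{a-1}/2)$.

The next lemma says that a set of arms keeps much of its total likelihood for several rounds, however the pulls are allocated.

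**Lemma C.2.** *Let $1\le a\le g$, $x_{g+1}\le k$ and $d=g+1-a$. Fix a round $\tau\ge0$ and an $\mathcal F_\tau$-measurable set $S$ of arms. Outside an event of $P_0$-probability at most*
$$
\zeta_a=16\sqrt{u_a/x_a}+33x_{a+1}^{-1/4},
$$
*every $s\in\{0,\dots,d\}$ with $\bar t_{\tau+s}\le u_a$ satisfies*
$$
\sum_{i\in S}\frac{L_{i,\tau+s}}{L_{i,\tau}}\ge|S|-\frac k4.
$$

*Proof.* Write $y_s=x_{a+s-1}$. Let $\sigma_i$ be the first $s\in\{1,\dots,d\}$ with $t_{i,\tau+s}>y_s/4$, or $\infty$ if there is none. Freeze arm $i$ just before that round by defining
$$
M_{i,s}=L_{i,\,\tau+\min\{s,\sigma_i-1\}}\big/L_{i,\tau}.
$$
Charges are determined one round in advance, so $\sigma_i-1$ is a stopping time for $(\mathcal F_{\tau+s})_s$. Hence $M_{i,s}$ is a martingale with $M_{i,0}=1$. Stopping the supermartingale $L^2e^{-t}$ gives
$$
\mathbb E_0[M_{i,s}^2\mid\mathcal F_\tau]\le e^{y_s/4}=y_{s+1}^{1/4}\qquad(1\le s\le d).\tag{9}
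$$

Given the past, the increments for different arms are independent and centered. So the martingale $\sum_{i\in S}(M_{i,s}-1)$ has second moment at most $kx_{g+1}^{1/4}\le k^{5/4}$ at time $d$. By the Kolmogorov–Doob inequality,
$$
\sum_{i\in S}M_{i,s}\ge|S|-k/8\quad\text{for all }s\le d,\tag{10}
$$
except with probability $64k^{-3/4}\le x_{a+1}^{-1/4}$.

It remains to bound the contribution of the frozen arms. Let
$$
F_s=\mathbf 1\{\bar t_{\tau+s}\le u_a\}\sum_{i\in S:\ \sigma_i=s}M_{i,s-1}.
$$
When the indicator equals $1$, the sum has at most $4ku_a/y_s$ terms. For $s=1$, we have $M_{i,0}=1$, and Cauchy–Schwarz gives $\mathbb E_0F_1\le2k\sqrt{u_a/x_a}$. For $s\ge2$, Cauchy–Schwarz, (9) and $u_a\le y_s^{1/4}$ give
$$
\mathbb E_0F_s\le\sqrt{4ku_a/y_s}\cdot\sqrt{k\,y_s^{1/4}}\le2k\,y_s^{-1/4}.
$$
Also $\sum_{s\ge2}y_s^{-1/4}\le2x_{a+1}^{-1/4}$. By Markov's inequality, $\sum_sF_s\le k/8$ except with probability $16\sqrt{u_a/x_a}+32x_{a+1}^{-1/4}$.

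Suppose that this bound and (10) hold, and that $\bar t_{\tau+s}\le u_a$. Since $\bar t$ is nondecreasing, the indicators in $F_1,\dots,F_s$ all equal $1$. Therefore
$$
\sum_{i\in S}\frac{L_{i,\tau+s}}{L_{i,\tau}}\ge\sum_{i\in S:\ \sigma_i>s}M_{i,s}=\sum_{i\in S}M_{i,s}-\sum_{s'\le s}F_{s'}\ge|S|-\frac k4.\qquad∎
$$

### C.3 Counting the Rounds

For the next two lemmas, fix an integer $g\ge0$ and assume that
$$
k\ge4,\qquad B\le u_1/40,\qquad\text{and}\quad x_{g+1}\le k\ \text{ if }g\ge1.\tag{11}
$$
Put $\tau_0=0$ and $\tau_a=\tau_{a-1}+(g+2-a)$ for $1\le a\le g$. Then $\tau_g=\binom{g+2}2-1$.

**Lemma C.3.** *With $P_0$-probability at least $\frac12$, both $|S_{\tau_g}(u_g)|\ge k/2$ and $\bar t_{\tau_g+1}\le u_{g+1}$ hold.*

*Proof.* We assume the following three events.

- $Z\le u_1/4$. By (6), this fails with probability at most $0.1$.
- For each $1\le a\le g$, the event in Lemma C.1 with $(j,y)=(\tau_a,u_a)$ does not occur. The total failure probability is at most $\sum_a4e^{-u_a}\le0.01$.
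- For each $1\le a\le g$, the conclusion of Lemma C.2 holds with $\tau=\tau_{a-1}$ and $S=S_{\tau_{a-1}}(u_{a-1})$. The total failure probability is at most $\sum_a\zeta_a\le0.02$.

We prove by induction on $a$ that $\bar t_{\tau_a}\le u_a$ and $|S_{\tau_a}(u_a)|\ge k/2$. This is immediate for $a=0$. Assume it for $a-1$, and write $\tau=\tau_{a-1}$ and $d=g+1-a$.

Suppose that $\bar t_{\tau+s}\le u_a$ for some $0\le s\le d$, as is true for $s=0$. Lemma C.2 then gives $\Lambda_{\tau+s'}\ge\frac14e^{-5u_{a-1}}$ for all $0\le s'\le s$. By the definition of $Z$ and (8),
$$
\bar t_{\tau+s+1}\le\bar t_\tau+4e^{5u_{a-1}}Z\le u_{a-1}+u_1e^{5u_{a-1}}\le u_a.
$$
Repeating this for $s=0,\dots,d$ gives $\bar t_{\tau_a}\le u_a$, since $\tau_a=\tau+d+1$. The second event then gives $|S_{\tau_a}(u_a)|\ge k/2$, which completes the induction.

Finally, $\Lambda_{\tau_g}\ge\frac12e^{-5u_g}$. Hence $\bar t_{\tau_g+1}\le u_g+2e^{5u_g}Z\le u_{g+1}$. ∎

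**Lemma C.4.** *Assume (11).*

*(a) If $g\ge1$ and $r\le\tau_g$, the error exceeds $1/x_{g+1}$.*

*(b) If $r\le\tau_g+2$, the error exceeds $1/x_{g+2}$.*

*Proof.* For (a), pad the strategy to $r=\tau_g$ rounds. By Lemma C.3 and (7), its error is at least $\frac18e^{-5u_g}>e^{-x_g}$.

For (b), pad it to $r=\tau+2$ rounds, where $\tau=\tau_g$. Put $u=u_{g+1}$ and $\beta=e^{-5u_g}/16$, and define
$$
G_i=\{t_{i,\tau+1}\le4u\}\in\mathcal F_\tau,\qquad E=\{\bar t_r\le u\}\in\mathcal F_{\tau+1}.
$$
On the event of Lemma C.3, at least $k/4$ arms of $S_\tau(u_g)$ satisfy $G_i$. Therefore
$$
\frac1k\sum_iP_i(G_i)=\mathbb E_0\Big[\frac1k\sum_iL_{i,\tau}\mathbf 1_{G_i}\Big]\ge\frac18e^{-5u_g}=2\beta.
$$
By Markov's inequality and (8), $P(E^c)\le u_1/(40u)\le\beta$. So some $i$ has $P_i(G_i\cap E)\ge\beta$. By Cauchy–Schwarz and the supermartingale $L^2e^{-t}$,
$$
\beta\le\mathbb E_0\big[L_{i,\tau+1}\mathbf 1_{G_i}\mathbf 1_E\big]\le\sqrt{e^{4u}P_0(E)}.
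$$
Thus $P_0(E)\ge\beta^2e^{-4u}\ge e^{-15u}$. Lemma C.1 with $y=16u$ now gives
$$
P_0\big(|S_r(16u)|\ge k/2\big)\ge e^{-15u}-4e^{-16u}\ge e^{-16u}.
$$
By (7) and (8), the error is at least $\frac14e^{-96u}>e^{-x_{g+1}}$. ∎

### C.4 Proof of Lemma 5.1

We may assume that $B$ is finite. Also $B>0$, since a strategy without pulls has error at least $\frac12$. Write $\lambda=\lambda_r(1/\alpha,k)$. We must show that $kB=\Omega(k\lambda+\log(1/\alpha))$. The first two steps below are standard.

**Step 1: $kB\ge\frac16\log(1/\alpha)$.** By Markov's inequality, some $i$ has $\mathbb E_i\bar t_r\le3B$ and error at most $3\alpha$ under $P_i$. Some $i'\ne i$ has error at most $2\alpha$ under $P_{i'}$. Since $\mathrm{KL}(P_i\|P_{i'})\le3kB$, the Bretagnolle–Huber inequality gives $5\alpha\ge\frac12e^{-3kB}$. The claim follows because $\alpha\le\frac1{100}$.

**Step 2: $B\ge0.03$.** Stop the strategy before any round that would take $\bar t$ above $10B$. The stopped strategy succeeds with probability at least $0.89$. Its transcript satisfies $\frac1k\sum_i\mathrm{KL}(P_0\|P_i)\le10B$. By Pinsker's and Jensen's inequalities, its success probability is at most $\frac1k+\sqrt{5B}$. Hence $\sqrt{5B}\ge0.39$.

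Step 1 proves the lemma when $k\le3$, because $\lambda\le\log(1/\alpha)$. Steps 1 and 2 together prove it when $\lambda<10^{12}$.

**Step 3: if $k\ge4$ and $\lambda\ge10^{12}$, then $B>10^{-6}\lambda/40$.** Suppose not. Take $x_1=\lambda$. Let $g=h(r-2)$ if $r\ge3$, and $g=0$ otherwise. By the definition of $\lambda$,
$$
x_{h(r)+1}\le1/\alpha,\qquad\text{and}\quad x_{g+1}\le k\ \text{ if }g\ge1.
$$
So (11) holds. The choice of $g$ also gives $r\le\tau_g+2$. There are two cases.

- If $h(r)\ge g+1$, Lemma C.4(b) shows that the error exceeds $1/x_{g+2}\ge\alpha$.
- If $h(r)=g$, then $g\ge1$ and $r\le\binom{g+2}2-1=\tau_g$. Lemma C.4(a) shows that the error exceeds $1/x_{g+1}\ge\alpha$.

Both cases contradict the assumed error bound. Together with Step 1, this proves Lemma 5.1. ∎
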